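# Rankwise Proportionality for All Coalitions, with Optimal Dependence on Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model in federated learning (FL) is *rankwise proportional* if each of the $n$ agents prefers at most a $1-1/n$ fraction of all models to it. Such models always exist. More strongly, the proportional veto core provides a model to which no coalition $T$ unanimously prefers more than a $1-|T|/n$ fraction of all models.

We strengthen both theorems, without any convexity assumption. If the agents' rankings are within normalized footrule distance $h$ of each other, one model achieves the bound $(1-|T|/n)\min\{1,\sqrt{nh}\}$ for all coalitions at once. The factor $\min\{1,\sqrt{nh}\}$ is optimal for every $n$ and $h$. The same model meets tight bounds for the edit and maximum displacement distances, and the results extend to weighted agents.

We then give guarantees that depend only on average distances, including one that is independent of $n$. Finally, we show that the procedure behind our main theorem runs in polynomial time on finite model sets.

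## 1. Introduction

Federated learning selects one model for agents whose data, and therefore whose preferences, differ. For neural networks it may be impossible to give every agent a fixed share of her best utility. The paper *Model-Agnostic and Fair Federated Learning Under Heterogeneous Preferences*, cited below as [MAF], therefore evaluates a model by its *rank*: the fraction of models that an agent prefers to it. Its main theorem gives a model of rank essentially at most $1-1/n$ for every agent.

A stronger guarantee comes from social choice theory. Let $\mathsf{rank}_T(\theta)$ be the fraction of models that all members of a coalition $T$ prefer to $\theta$. The *proportional veto core* (PVC) consists of the models with $\mathsf{rank}_T(\theta)\le 1-|T|/n$ for all $T$. Moulin (1981) proved that it is nonempty for finitely many alternatives. Chaudhury et al. (2024) and Chooi et al. (2026) extended this, up to an additive $\varepsilon$, to infinite sets. To our knowledge, these are the strongest existence results for a single model under arbitrary preferences.

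Related work treats computation (Ianovski & Kondratev, 2020), weighted voters (Kizilkaya & Kempe, 2023), committees (Aziz et al., 2026) and output rankings (Micha & Kizilkaya, 2026). Alamdari et al. (2024) obtain individual rank $1-1/e$, but for linear utilities on a polytope. Two gaps remain.

- *The coalition guarantee ignores similarity.* The PVC bound is the same for nearly identical agents as for opposed ones.
- *The known heterogeneity bounds do not strengthen with coalition size.* [MAF] improves on $1-1/n$ when all rankings are close, but only through individual ranks. Its bounds also depend on the most distant pair of agents. Averages and $n$-agent distances are left open there.

This leads to the following questions.

> *By exactly how much does similarity improve the guarantee that one model can give to all coalitions? What remains true if agents are numerous and similar only on average?*

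**An Optimal Guarantee for All Coalitions.** Let $h_{\mathsf{fd}},h_{\mathsf{ed}},h_{\mathsf{md}}$ be the largest normalized footrule, edit and maximum displacement distances between two agents. Theorem 3.1 gives a model $\theta$ such that, for every coalition $T$,

$$\mathsf{rank}_T(\theta)\le\Big(1-\frac{|T|}{n}\Big)\cdot\min\Big\{1,\ \sqrt{n\,h_{\mathsf{fd}}},\ \frac{n\,h_{\mathsf{ed}}}{2},\ 2h_{\mathsf{md}}\Big\}.\tag{1}$$

For finite model sets, and for continuous utilities on compact sets, $\theta$ can be taken Pareto optimal. For arbitrary measurable utilities, (1) holds up to any additive $\varepsilon>0$.

The first term of the minimum recovers the PVC theorem, and hence rankwise proportionality. The first three terms are tight for every $n$, and the fourth is tight for even $n$. As an illustration, take ten agents with $h_{\mathsf{fd}}=10^{-3}$. A coalition of nine is guaranteed rank $0.01$ by (1), against $0.1$ from the PVC and about $0.134$ from the footrule bound of [MAF].

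**Average Heterogeneity.** For individual ranks, we prove a tight bound in terms of an $n$-agent footrule, and hence of the average distance (Theorem 4.1). This answers the question of [MAF] for the footrule. If only coalitions containing an $\alpha$ fraction of the agents must be protected, we remove the dependence on $n$ altogether (Theorem 4.2).

**Techniques.** The usual PVC constructions eliminate models from the bottom of the rankings. We instead grow sets of acceptable models from the top, as in fallback bargaining (Brams & Kilgour, 2001), and freeze a coalition when its constraint becomes tight. Freezing and uncrossing tight sets are standard in submodular optimization (e.g., Fujishige, 1980). The main new step is Theorem 3.2: if the procedure fails, one bipartition of the agents witnesses disagreement at every depth of the rankings, with the best possible constants.

## 2. Preliminaries

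**Problem Setting.** An instance consists of a probability space $(P,\mu)$ of models and measurable utilities $u_1,\dots,u_n:P\to\mathbb R$, where $n\ge2$. The settings of [MAF] correspond to normalized counting measure and normalized Lebesgue measure.

Agents have weights $w_i>0$ summing to $1$, such as their shares of the data. Write $w(T)=\sum_{i\in T}w_i$ and $w_*=\min_iw_i$. For a *coalition*, meaning a nonempty set $T\subseteq[n]$, let

$$\mathsf{rank}_T(\theta)=\mu\{\theta' : u_i(\theta')>u_i(\theta)\text{ for all }i\in T\},\qquad \mathsf{rank}_i=\mathsf{rank}_{\{i\}}.$$

A model is *Pareto optimal* if no model is weakly better for all agents and strictly better for one. An instance is *regular* if $P$ is a compact metric space, $\mu$ is a Borel measure, and all $u_i$ are upper semicontinuous. Finite instances are regular.

**Positions.** To handle atoms and ties, let $\Omega=P\times(0,1)$ carry the product $\nu$ of $\mu$ and Lebesgue measure. Define

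$$U_i(\theta,z)=\mu\{u_i>u_i(\theta)\}+z\,\mu\{u_i=u_i(\theta)\}.$$

This is the distributional transform of $-u_i$, so it is uniformly distributed on $[0,1]$ (Rüschendorf, 2009). The top set $A_i(t)=\{U_i\le t\}$ therefore has measure exactly $t$.

For $x\in\Omega$, let $B_T(x)=\{y\in\Omega: U_i(y)\le U_i(x)\text{ for all }i\in T\}$. If $u_i(\theta')>u_i(\theta)$, then $U_i(\theta',z')\le U_i(\theta,z)$ for all $z,z'$. Hence

$$\mathsf{rank}_T(\theta)\le\nu(B_T(x))\qquad\text{whenever }x=(\theta,z).\tag{2}$$

**Definition 1.** (Distances) For agents $i,j$, let

$$\mathsf{fd}_{ij}=\int|U_i-U_j|\,d\nu,\qquad \mathsf{md}_{ij}=\operatorname{ess\,sup}|U_i-U_j|,\qquad \mathsf{ed}_{ij}=2\inf_C\nu(\Omega\setminus C).$$

The infimum is over measurable sets $C$ containing no two points that $U_i$ and $U_j$ order in strictly opposite ways. The maxima over all pairs are denoted by $h_{\mathsf{fd}},h_{\mathsf{md}},h_{\mathsf{ed}}$.

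For strict rankings of $m$ models, $U_i-U_j=\mathsf{rank}_i-\mathsf{rank}_j$, and the best $C$ corresponds to a longest common subsequence. So these are the distances of [MAF], with the footrule and edit distances divided by $m$.

The *disagreement at depth $t$* is

$$d_{ij}(t)=\nu(A_i(t)\setminus A_j(t))=\nu(A_i(t)\cup A_j(t))-t.$$

It is symmetric in $i$ and $j$, and

$$\mathsf{fd}_{ij}=2\int_0^1d_{ij}(t)\,dt,\qquad \mathsf{ed}_{ij}\ge 2d_{ij}(t).\tag{3}$$

The identity follows from Fubini's theorem. The inequality holds because an admissible $C$ cannot meet both $A_i(t)\setminus A_j(t)$ and $A_j(t)\setminus A_i(t)$.

## 3. Scaled Veto Stability and Its Existence

### 3.1. Scaled Veto Stability

**Definition 2.** (Stability) A model $\theta$ is *$(s,\varepsilon)$-stable* if $\mathsf{rank}_T(\theta)\le(1-w(T))s+\varepsilon$ for every coalition $T$. It is *$s$-stable* if this holds with $\varepsilon=0$.

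With equal weights, the $1$-stable models form the PVC. Decreasing $s$ strengthens the guarantee of every proper coalition.

**Theorem 3.1.** *Given any instance, let*

$$\Gamma=\min\left\{1,\ \sqrt{\frac{h_{\mathsf{fd}}}{w_*(2-nw_*)}},\ \frac{h_{\mathsf{ed}}}{2w_*},\ 2h_{\mathsf{md}}\right\}.$$

*For every $\varepsilon>0$ there is a $(\Gamma,\varepsilon)$-stable model. If the instance is regular, there is a $\Gamma$-stable and Pareto optimal model.*

**Implications.** Equal weights give (1). Examples 1 and 2 in Appendix B show that the first three terms are tight for every weight vector, throughout the range $0<\Gamma\le1$. The fourth is tight whenever some coalition has weight $1/2$.

For a single agent and equal weights, the second and third terms give ranks $(n-1)\sqrt{h_{\mathsf{fd}}/n}$ and $(n-1)h_{\mathsf{ed}}/2$. These improve the bounds $\sqrt{2(n-1)h_{\mathsf{fd}}}$ and $(n-1)h_{\mathsf{ed}}$ of [MAF, Theorems 4.2 and 4.3]. The fourth term does not improve the individual bound $h_{\mathsf{md}}$ of [MAF, Theorem 4.1]; its factor $2$ is needed to protect coalitions.

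Pareto optimality does require some regularity, although [MAF, Theorem 3.2] asserts it without any. If $P=[0,1)$ and $u_i(\theta)=\theta$ for all $i$, no model is Pareto optimal. Appendix A derives the rest of that theorem from ours.

### 3.2. Existence by Raising and Freezing

Fix $s,\varepsilon>0$ with $s+\varepsilon\le1$. Each agent has a threshold $r_i$. For a coalition $T$, put

$$W_T=\bigcap_{i\in T}A_i(r_i),\qquad c(T)=(1-w(T))s+\varepsilon,$$

and call $T$ *tight* if $\nu(W_T)=c(T)$.

**Procedure `RaiseFreeze`.** A clock $t$ increases from $0$, and all agents start *active*. An active agent has $r_i=t$. As soon as a coalition becomes tight, its members are *frozen*, and their thresholds never change again. The procedure *succeeds* if $\nu(W_{[n]})>0$ once everyone is frozen. Otherwise it *fails*.

Each $\nu(W_T)$ is continuous and nondecreasing in $t$. Thus $\nu(W_T)\le c(T)$ at all times, and tight coalitions stay tight. Agent $i$ is frozen by time $c(\{i\})<1$, so the procedure ends.

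On success, take any $x=(\theta,z)\in W_{[n]}$. Then $B_T(x)\subseteq W_T$ for all $T$, so $\theta$ is $(s,\varepsilon)$-stable by (2).

To describe failure, define for a proper coalition $S$ and $t\in[0,s]$

$$d_S(t)=\frac1{|S|(n-|S|)}\sum_{i\in S,\ j\notin S}d_{ij}(t),\qquad \Lambda_s(t)=\min\Big\{\frac t{n-1},\ w_*s,\ s-t\Big\}.$$

**Theorem 3.2.** *If `RaiseFreeze` fails, there is a proper coalition $S$ such that $d_S(t)\ge\Lambda_s(t)-\varepsilon$ for all $t\in[0,s]$.*

*Proof sketch.* The maximal tight coalitions partition the agents, and we take $S$ to be one of them. Before anyone freezes, the top sets have almost no common part, which gives the term $t/(n-1)$. A frozen agent and an active agent disagree by at least $w_*s$, and any deficit among active pairs is offset by a surplus among these mixed pairs. Frozen agents on opposite sides disagree by at least $s-t$. Appendix B has the full proof. □

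Integrating this inequality gives the footrule term of Theorem 3.1. Evaluating it at $t=(n-1)w_*s$ gives the edit term. The function $\Lambda_s$ cannot be increased at any depth, since Example 1 attains it at all depths simultaneously.

## 4. Guarantees Under Average Heterogeneity

We now weaken the assumption that all pairs of agents are close. The proofs are in Appendix C.

### 4.1. Individual Agents

Let $R=\int(\max_iU_i-\min_iU_i)\,d\nu$. Up to an affine normalization, this is the multivariate footrule of Úbeda-Flores (2005).

**Theorem 4.1.** *For every $\varepsilon>0$, some model $\theta$ satisfies*

$$\mathsf{rank}_i(\theta)\le(1-1/n)\min\{1,\sqrt{2R}\}+\varepsilon\qquad\text{for all }i.$$

*In a regular instance, a Pareto optimal model satisfies this with $\varepsilon=0$. Moreover, $2R$ is at most the footrule length of any closed tour through the agents. In particular, it is at most $n$ times the average of $\mathsf{fd}_{ij}$ over pairs $i\ne j$.*

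Example 1 with equal weights makes all these bounds tight.

### 4.2. Large Populations

Let $\delta_i=\sum_jw_j\mathsf{fd}_{ij}$ be the mean distance from agent $i$ to the population. Define

$$\bar h=\sum_iw_i\delta_i,\qquad h_\alpha=\max_{K:\,w(K)\ge\alpha}\frac1{w(K)}\sum_{i\in K}w_i\delta_i.$$

Then $\bar h\le h_\alpha\le\min\{h_{\mathsf{fd}},\bar h/\alpha\}$.

**Theorem 4.2.** *Let $0<\alpha\le1/4$. For every $\varepsilon>0$, some model $\theta$ satisfies*

$$\mathsf{rank}_T(\theta)\le(1-w(T))\min\big\{1,\ 16\sqrt{h_\alpha/\alpha}\big\}+\varepsilon\qquad\text{whenever }w(T)\ge\alpha.$$

*In a regular instance, a Pareto optimal model satisfies this with $\varepsilon=0$.*

**Discussion of Theorems 4.1 and 4.2.** Up to a constant, Theorem 4.2 replaces $n$ in the footrule term of (1) by $1/\alpha$. It also gives the factor $16\sqrt{\bar h}/\alpha$, which involves only the average distance. Example 2 shows that both rates are optimal up to a constant. We do not claim that $16$ is optimal.

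The same example shows that, for $n\ge3$, the factor $\sqrt{2R}$ of Theorem 4.1 cannot be guaranteed to all coalitions.

## 5. Computation in the Discrete FL Setting

Thresholds never exceed $s+\varepsilon$, so similar agents need to send the server only short prefixes of their rankings.

**Claim 1.** *For strict rankings of $m$ equally likely models and rational $w_i,s,\varepsilon$, `RaiseFreeze` runs in polynomial time. It reads only the first $\lceil(s+\varepsilon)m\rceil$ entries of each ranking.*

*Proof.* We have

$$\nu(W_T)=\sum_{\theta\in P}\min_{i\in T}\min\{1/m,\ (r_i-\mathsf{rank}_i(\theta))_+\},$$

which depends only on these prefixes. By (4) in Appendix B, the slack $c(T)-\nu(W_T)$ is submodular on the coalitions containing a fixed agent. Rational submodular functions can be minimized in polynomial time (Grötschel et al., 1981). For a proposed clock value, we can therefore determine which active agents lie in a coalition with nonpositive slack.

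Suppose that $1/m$, $\varepsilon$, all $sw_i$ and all earlier freezing times are multiples of $1/D$. Between consecutive multiples of $1/D$, each slack is affine in $t$, with integer slope in $[-n,0]$ and endpoint values in $\mathbb Z/D$. The next freezing time is thus a multiple of $1/(n!\,D)$, and binary search finds it. There are at most $n$ freezing times, so all numbers have polynomial length. □

## 6. Conclusion

We have determined the optimal factor by which bounded heterogeneity improves rankwise proportionality and the proportional veto core. We have also given guarantees that need only average similarity. The best constant in Theorem 4.2 remains open, as does the exact maximum displacement bound when the weights cannot be split evenly.

## References

[MAF] Anonymous. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript.

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024.

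Aziz, H., Guo, Y., and Lederer, P. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.

Brams, S. J. and Kilgour, D. M. Fallback bargaining. *Group Decision and Negotiation*, 10, 2001.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, 2024.

Chooi, J., Gölz, P., Procaccia, A. D., Schiffer, B., and Zhang, S. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.

Fujishige, S. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 1980.

Grötschel, M., Lovász, L., and Schrijver, A. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

Ianovski, E. and Kondratev, A. Y. Computing the proportional veto core. arXiv:2003.09153, 2020.

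Kizilkaya, F. E. and Kempe, D. Generalized veto core and a practical voting rule with optimal metric distortion. arXiv:2305.19632, 2023.

Micha, E. and Kizilkaya, F. E. Proportional representation for almost-solid coalitions and the proportional veto core for rankings. arXiv:2611.25677, 2026.

Moulin, H. The proportional veto principle. *Review of Economic Studies*, 48, 1981.

Rüschendorf, L. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139, 2009.

Úbeda-Flores, M. Multivariate versions of Blomqvist's beta and Spearman's footrule. *Annals of the Institute of Statistical Mathematics*, 57, 2005.

## A. Exactness, Pareto Optimality and Ties

The following lemma gives the statements about regular instances in Theorems 3.1, 4.1 and 4.2.

**Lemma 1.** *In a regular instance, fix numbers $\beta_T$ for the coalitions $T$ in some family. Suppose that for every $\varepsilon>0$, some model satisfies all the inequalities $\mathsf{rank}_T\le\beta_T+\varepsilon$. Then a Pareto optimal model satisfies them with $\varepsilon=0$.*

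*Proof.* Let $\theta_k\to\theta$. By upper semicontinuity, a model that all of $T$ strictly prefers to $\theta$ is also strictly preferred to $\theta_k$ for large $k$. Fatou's lemma shows that $\mathsf{rank}_T$ is lower semicontinuous.

The solution sets for $\varepsilon>0$ are therefore nested, nonempty and compact, so their intersection $F$ is nonempty and compact. Any Pareto improvement of a model in $F$ lies in $F$. Hence a maximizer of the upper semicontinuous function $\sum_iu_i$ over $F$ is Pareto optimal. □

**Ties.** In the continuous setting, [MAF] uses $\mathsf{rank}^{\ge}_i(\theta)=\mu\{u_i\ge u_i(\theta)\}$. It requires this to be at most a threshold for which every agent $i$ has a model $\theta_i$ with $\mathsf{rank}^{\ge}_i(\theta_i)$ strictly above $1-1/n$ and at most the threshold.

For equal weights and small $\varepsilon$, a $(1,\varepsilon)$-stable model $\theta$ has $\mathsf{rank}_i(\theta)<\mathsf{rank}^{\ge}_i(\theta_i)$ for all $i$. This forces $u_i(\theta)\ge u_i(\theta_i)$, so $\theta$ meets that requirement.

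## B. Proofs of Theorems 3.1 and 3.2

### B.1. Three Lemmas

Call the maximal tight coalitions at the end of `RaiseFreeze` its *blocs*.

**Lemma 2.** *The blocs partition $[n]$. If the procedure fails, there are at least two blocs and $s+\varepsilon<1$.*

*Proof.* Let $\sigma(T)=c(T)-\nu(W_T)\ge0$. If $T\cap T'\ne\emptyset$, then $W_T\cap W_{T'}=W_{T\cup T'}$ and $W_T\cup W_{T'}\subseteq W_{T\cap T'}$. Since $c$ is modular,

$$\sigma(T\cup T')+\sigma(T\cap T')\le\sigma(T)+\sigma(T').\tag{4}$$

So intersecting tight coalitions have a tight union, and distinct blocs are disjoint. They cover $[n]$ because every agent is eventually frozen.

On failure, $[n]$ is not tight, since $c([n])=\varepsilon>0$. So there are distinct blocs $T$ and $T'$. Their union is not tight, and hence

$$1\ge\nu(W_T\cup W_{T'})>c(T)+c(T')-c(T\cup T')=s+\varepsilon.\qquad\square$$

**Lemma 3.** *Let $p,q\ge1$. Suppose that $E_1,\dots,E_p,F_1,\dots,F_q$ each have measure $t$, and that their common intersection has measure $t-e$. Then*

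$$\sum_{i,j}\nu(E_i\setminus F_j)\ge\frac{pq\,e}{p+q-1}.$$

*Proof.* Remove the common intersection from every set. This preserves the differences and leaves sets of measure $e$. Let $k(x)$ and $l(x)$ count the sets $E_i$ and $F_j$, respectively, that contain $x$. At every point, $k\le p-1$ or $l\le q-1$. In the first case,

$$(p+q-1)kl=(q-1)kl+pkl\le q(q-1)k+p(p-1)l.$$

The second case gives the same inequality by symmetry. Since $\int k\,d\nu=pe$ and $\int l\,d\nu=qe$, integration yields

$$(p+q-1)\int kl\,d\nu\le(p+q-2)\,pq\,e.$$

The claim follows from $\sum_{i,j}\nu(E_i\setminus F_j)=pq\,e-\int kl\,d\nu$. □

**Lemma 4.** *If $s\ge2h_{\mathsf{md}}$, the procedure succeeds.*

*Proof.* Write $h=h_{\mathsf{md}}$. Let $j$ have the smallest final threshold, and let $S$ be her bloc. If $r_j>h$, almost every point of $A_j(r_j-h)$ lies in $W_{[n]}$, and we are done. So assume $r_j\le h$.

An agent $i\notin S$ belongs to a bloc $T$ disjoint from $S$. Therefore $r_i\ge\nu(W_T)=c(T)\ge w(S)s$.

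Put $\tau=r_j-(1-w(S))s$. The set $W_S\subseteq A_j(r_j)$ has measure $r_j-\tau+\varepsilon$. Thus $\tau\ge\varepsilon$ and $\nu(W_S\cap A_j(\tau))\ge\varepsilon$. Almost everywhere on this intersection, every $i\notin S$ satisfies

$$U_i\le\tau+h\le2h-s+w(S)s\le r_i.$$

Hence $\nu(W_{[n]})\ge\varepsilon$. □

### B.2. Proof of Theorem 3.2

Let $S$ be any bloc. It is proper by Lemma 2. Call a pair of agents *crossing* if exactly one of them lies in $S$.

Fix $t\in[0,s]$ and consider the state at time $t$, or the final state if the procedure has ended by then. Let $Z$ be the set of active agents, and put $b=w_*s$. All thresholds are at most $t$, so $W_T\subseteq A_i(t)$ whenever $i\in T$. Every currently tight coalition is disjoint from $Z$ and lies within one bloc.

Suppose that $T\ni i$ is tight and that $T'\ni j$ is disjoint from $T$. Then

$$\begin{aligned}d_{ij}(t)&\ge\nu(W_T\cup W_{T'})-t\\&\ge c(T)+\nu(W_{T'})-c(T\cup T')-t\\&=s\,w(T')+\nu(W_{T'})-t.\end{aligned}\tag{5}$$

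*Case 1: nobody is frozen.* The intersection of all the sets $A_i(t)$ has measure at most $c([n])=\varepsilon$. Lemma 3 gives $d_S(t)\ge(t-\varepsilon)/(n-1)\ge\Lambda_s(t)-\varepsilon$.

*Case 2: somebody is frozen.* The members of a crossing pair of frozen agents lie in disjoint tight coalitions. For such a pair, (5) gives $d_{ij}(t)\ge s+\varepsilon-t\ge\Lambda_s(t)$. If $Z=\emptyset$, we are done. Otherwise it suffices to show that the remaining crossing pairs have average disagreement at least $b$.

Put $e=t-\nu(W_Z)$. For frozen $i$ and active $j$, apply (5) with $T'=\{j\}$ and with $T'=Z$. This gives

$$d_{ij}(t)\ge\max\{b,\ |Z|b-e\}.\tag{6}$$

Let $p=|Z\cap S|$ and $q=|Z\setminus S|$. If $pq=0$, no crossing pair consists of two active agents, and (6) suffices.

Otherwise put $v=(p+q-1)b-e$. By Lemma 3, the $pq$ crossing pairs of active agents have total disagreement at least

$$\frac{pq\,e}{p+q-1}=pq\,b-\frac{pq}{p+q-1}\,v.$$

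If $v\le0$, we are again done. If $v>0$, the deficit of these pairs relative to $b$ is at most $\min\{p,q\}\,v$, because $\max\{p,q\}\le p+q-1$.

Any one frozen agent forms crossing pairs with at least $\min\{p,q\}$ active agents. By (6), each such pair has disagreement at least $(p+q)b-e=b+v$. Their surplus covers the deficit, and all other mixed pairs have disagreement at least $b$. □

### B.3. Proof of Theorem 3.1

By Lemma 2, the procedure succeeds with $s=1-\varepsilon$ for every $\varepsilon\in(0,1)$. This gives $(1,\varepsilon)$-stable models, as required when $\Gamma=1$.

Now let $\Gamma<s<1$ and $0<\varepsilon\le1-s$. Since $nw_*\le1$, the graph of $\Lambda_s$ is a trapezoid of height $w_*s$ with parallel sides $s$ and $s-nw_*s$. Its area is $w_*(2-nw_*)s^2/2$, and it reaches its height at $t=(n-1)w_*s$.

If the procedure fails, then Theorem 3.2, (3) and Lemma 4 give

$$h_{\mathsf{fd}}\ge w_*(2-nw_*)s^2-2\varepsilon,\qquad h_{\mathsf{ed}}\ge2w_*s-2\varepsilon,\qquad 2h_{\mathsf{md}}>s.$$

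Because $s>\Gamma$, one of these inequalities is false for all sufficiently small $\varepsilon$. The procedure then succeeds and returns an $(s,\varepsilon)$-stable model. This model is $(\Gamma,\,s-\Gamma+\varepsilon)$-stable, and the additive error can be made arbitrarily small. Lemma 1 completes the proof. □

### B.4. Tightness

Fix $0<\gamma\le1$. In both examples, $P$ is a union of disjoint compact intervals of total length $1$, with Lebesgue measure. Intervals of length zero are omitted. We specify continuous, uniformly distributed positions $U_i$ and set $u_i=1-U_i$, so the instances are regular.

In each example, every model $\theta$ has $\mathsf{rank}_T(\theta)\ge(1-w(T))\gamma$ for some proper coalition $T$. Thus no factor below $\gamma$ is achievable.

**Example 1.** Put $b=w_*\gamma$. Take intervals $V_1,\dots,V_n$ of length $b$, an interval $H$ of length $\gamma-nb$, and an interval $J$ of length $1-\gamma$. At distance $\xi$ from the left end of an interval, define

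$$U_i=\begin{cases}(n-1)\xi&\text{on }V_j,\ j\ne i,\\(n-1)b+\xi&\text{on }H,\\\gamma-b+\xi&\text{on }V_i,\\\gamma+\xi&\text{on }J.\end{cases}$$

A model in $V_i$ has rank at least $\gamma-b\ge(1-w_i)\gamma$ for agent $i$. Next, let $w_k=w_*$ and $T=[n]\setminus\{k\}$. This coalition prefers almost all of $V_k$ to any model in $H\cup J$, and $V_k$ has measure $(1-w(T))\gamma$.

For $i\ne j$, the set $A_i(t)\setminus A_j(t)$ lies in $V_j$. Its measure is $\Lambda_\gamma(t)$ for $t\le\gamma$ and $0$ afterwards. By (3), all pairwise footrule distances equal $w_*(2-nw_*)\gamma^2$. So the footrule term is tight, and $\gamma=1$ shows that the constant term is tight.

With equal weights, $H$ is absent and every model has rank at least $(1-1/n)\gamma$ for some agent. Also $2R=nh_{\mathsf{fd}}=\gamma^2$, so Theorem 4.1 is tight.

**Example 2.** Fix a proper coalition $S$ of weight $a\le1/2$. Take intervals $X,Y,J$ of lengths $(1-a)\gamma$, $a\gamma$ and $1-\gamma$. Agents in $S$ rank them in the order $X,Y,J$, and the others rank them $Y,X,J$. Everyone orders each interval from left to right.

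A model outside $X$ has $\mathsf{rank}_S\ge(1-a)\gamma$. A model in $X$ has $\mathsf{rank}_{[n]\setminus S}\ge a\gamma$. The distances satisfy

$$h_{\mathsf{ed}}\le2a\gamma,\qquad h_{\mathsf{md}}=(1-a)\gamma,\qquad h_{\mathsf{fd}}=R=2a(1-a)\gamma^2,\qquad\bar h=4a^2(1-a)^2\gamma^2.$$

Different choices of $a$ give the remaining claims.

- For $a=w_*$, the edit term is tight.
- For $a=1/2$, the maximum displacement term is tight.
- For $a=\alpha$, both $S$ and its complement are protected in Theorem 4.2. Here $\gamma\ge\sqrt{h_{\mathsf{fd}}/(2\alpha)}\ge\sqrt{h_\alpha/(2\alpha)}$ and $\gamma\ge\sqrt{\bar h}/(2\alpha)$.
- For $a<1/2$, we have $\sqrt{2R}<\gamma$, so Theorem 4.1 does not extend to all coalitions.

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Let $\beta=\operatorname{ess\,inf}\max_iU_i$ and $\kappa=n\beta/(n-1)$. By (2) and Lemma 1, the rank bounds follow once we show $\kappa\le\min\{1,\sqrt{2R}\}$. Put

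$$g(t)=\nu\Big(\bigcup_iA_i(t)\Big)-\nu\Big(\bigcap_iA_i(t)\Big),\qquad\text{so that }R=\int_0^1g(t)\,dt.$$

The variable $\max_iU_i$ has no atoms, so $\bigcap_iA_i(\beta)$ is null. For $t\le\beta$, almost every point therefore lies in at most $n-1$ of the sets $A_i(t)$. This gives $g(t)\ge nt/(n-1)$, and in particular $\kappa\le1$.

For $\beta\le t\le\kappa$, the union has measure at least $\kappa$ and the intersection has measure at most $n(t-\beta)$. Hence $g(t)\ge n(\kappa-t)$. So $g$ lies above a triangle with base and height $\kappa$, and $R\ge\kappa^2/2$.

Finally, a closed tour through the numbers $U_1(x),\dots,U_n(x)$ has length at least twice their range. Integrating gives the tour bound, and averaging over all tours gives the last statement. □

### C.2. Proof of Theorem 4.2

By Theorem 3.1, we may assume $16\sqrt{h_\alpha/\alpha}<1$. Fix $\rho$ with $\sqrt{h_\alpha/\alpha}<\rho<1/16$. It suffices to prove the bound with factor $16\rho$ and arbitrary $\varepsilon>0$. We can then let $\rho$ decrease and apply Lemma 1.

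The plan is to construct a small set $Q\subseteq\Omega$ such that large coalitions prefer few outside points to any point of $Q$. We then use the veto core within $Q$.

**Choosing a depth.** Let $\bar d(t)=\sum_{i,j}w_iw_jd_{ij}(t)$. By (3),

$$2\int_0^1\bar d(t)\,dt=\bar h<\alpha\rho^2\le\frac{\rho^2}4=2\int_{2\rho}^{4\rho}\frac t{48}\,dt.$$

So we can fix $t\in[2\rho,4\rho]$ with $\bar d(t)\le t/48$. Define $\ell(x)=w(\{i:U_i(x)>t\})$. Then

$$\int(1-\ell)\,d\nu=t,\qquad\int\ell(1-\ell)\,d\nu=\bar d(t)\le\frac t{48}.\tag{7}$$

**Step 1: points that most agents rank highly.** This step uses the selection idea of Riesz's rising sun lemma. Let $G(a)=\nu\{\ell\le a\}$, a right-continuous nondecreasing step function. Choose $a_0$ maximizing $G(a)-ta$ on $[0,3/4]$, and put $Q_0=\{\ell\le a_0\}$. By maximality,

$$\int_{Q_0}\ell\,d\nu=\int_0^{a_0}\big(G(a_0)-G(a)\big)\,da\ge\frac{ta_0^2}2.$$

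With (7), this gives $(1-a_0)a_0^2\le1/24$. On $[1/4,3/4]$ we have $(1-a)a^2\ge3/64>1/24$, so $a_0<1/4$.

By (7), we get $\nu(Q_0)\le4t/3$ and $G(1/4)\ge t-4\bar d(t)\ge11t/12$. Maximality also gives $G(a_0)\ge G(1/4)-t/4$. Therefore

$$2t/3\le\nu(Q_0)\le4t/3.\tag{8}$$

Let $x\in Q_0$, and let $T$ be a coalition with $a=1-w(T)\le1/2$. Every $y\in B_T(x)$ has $\ell(y)\le\ell(x)+a\le a_0+a\le3/4$. Hence

$$\nu(B_T(x)\setminus Q_0)\le G(a_0+a)-G(a_0)\le ta.\tag{9}$$

**Step 2: removing points that a protected coalition ranks poorly.** For $x\in Q_0$, let $L(x)=\{i:U_i(x)>2t\}$. Call $x$ *heavy* if $w(L(x))>\alpha/2$, and *light* otherwise. For $K\subseteq[n]$, let $M(K)$ be the measure of the heavy points with $L(x)\subseteq K$.

If $x\in Q_0$ and $i\in L(x)$, then $\sum_jw_j(U_i(x)-U_j(x))_+\ge3t/4$. Since $U_i$ and $U_j$ have equal means, $\int(U_i-U_j)_+\,d\nu=\mathsf{fd}_{ij}/2$. Markov's inequality gives

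$$\nu\{x\in Q_0:i\in L(x)\}\le\frac{2\delta_i}{3t}.$$

Consequently, whenever $w(K)\ge\alpha$,

$$M(K)\le\frac2\alpha\sum_{i\in K}w_i\frac{2\delta_i}{3t}\le\frac{4\rho^2}{3t}\,w(K)\le\frac t3\,w(K).\tag{10}$$

Put $f(K)=M(K)-t\,w(K)$. Call a possibly empty set $K$ *closed* if $w(K)<\alpha$ and $f(K')\le f(K)$ for all $K'\supseteq K$. Define

$$Q=\{x\in Q_0: L(x)\text{ is contained in a closed set}\}.$$

Every light point $x$ lies in $Q$. To see this, let $K$ maximize $f$ over the supersets of $L(x)$. Then $f(K)\ge f(L(x))\ge-t\alpha/2$. By (10), every set of weight at least $\alpha$ has $f\le-2t\alpha/3$. So $w(K)<\alpha$, and $K$ is closed. It now follows from (8), and from (10) with $K=[n]$, that $\nu(Q)\ge t/3>0$.

Let $x\in Q$, and choose a closed set $K\supseteq L(x)$. For a coalition $T$, put $O=[n]\setminus T$. Every point $y\in B_T(x)\cap(Q_0\setminus Q)$ is heavy, with $L(y)\subseteq K\cup O$ and $L(y)\not\subseteq K$. Since $K$ is closed,

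$$\nu\big(B_T(x)\cap(Q_0\setminus Q)\big)\le M(K\cup O)-M(K)\le t\,w(O).\tag{11}$$

**Step 3: selecting the model.** Apply Theorem 3.1, using only $\Gamma\le1$, to the space $Q$ with measure $\nu/\nu(Q)$ and utilities $-U_i$. Level sets of the $U_i$ are null. So we obtain $x=(\theta,z)\in Q$ such that, for all coalitions $T$,

$$\nu(B_T(x)\cap Q)\le(1-w(T)+\varepsilon)\,\nu(Q).\tag{12}$$

Let $w(T)\ge\alpha$ and $a=1-w(T)$. If $a\le1/2$, then (8), (9), (11) and (12) give

$$\nu(B_T(x))\le ta+ta+\tfrac43ta+\varepsilon\le4ta+\varepsilon.$$

If $a>1/2$, note that $w(L(x))<\alpha\le w(T)$. So some $i\in T$ has $U_i(x)\le2t$, and $\nu(B_T(x))\le2t\le4ta$.

Since $4t\le16\rho$, inequality (2) yields $\mathsf{rank}_T(\theta)\le16\rho\,(1-w(T))+\varepsilon$ in both cases. □
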